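# Finite State Approximations for Robust Markov Decision Processes over a Range of Uncertainty Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a finite model must be to reproduce, within $\delta$, the value of a countable state robust Markov decision process with bounded rewards, for all radii $C\in[C_0,C_1]\subset(1,\infty)$ of a likelihood ratio ball at once. Size is the number of transitions. The finite model may have its own actions, rewards and discount factor, provided that its rewards and effective horizon are polynomial in $1/\delta$. For processes with $m$ actions and discount factor $\beta$, the worst case size is $\delta^{-1/2}$, up to logarithmic factors, if and only if $\beta mC_1\le 1$. Above this threshold it is at least $\delta^{-\kappa}$ up to logarithmic factors, where $\kappa=\log(mC_1)/\log(mC_1/\beta)>1/2$. For $m=1$ the exponent $\kappa$ is exact.

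**Keywords:** Robust Markov decision processes; Finite approximations; Lower bounds.

## 1 Introduction

Finite approximations of discounted Markov decision processes are classical (see [2, 3]). Uğurlu [1] extends them to robust processes, in which an adversary may multiply each transition probability by at most $C$. His theorem assumes uniformly tight transitions and $\beta C<1$, and he argues that the latter condition marks a real difference between robust and ordinary processes. For convergence at one fixed radius the condition is not needed (Remark 2.1). We show that it is nevertheless the exact threshold for the *rate* of approximation when one finite model has to serve a whole range of radii. This is the situation of a decision maker who has not yet chosen the radius and wants to know the price of each level of robustness.

Let $N(\delta)$ be the worst case number of linear pieces needed to interpolate the value on $[C_0,C_1]$ within $\delta$. Let $M(\delta)$ be the worst case number of transitions in a finite model that is $\delta$-accurate on this interval. The finite model may change the discount factor, but its rewards and effective horizon must be polynomial in $1/\delta$. The worst case is over all countable models with $m$ actions, rewards in $[0,1]$ and discount factor $\beta$, and no tightness is assumed. Put
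$$
\Lambda=\beta mC_1,\qquad \kappa=\frac{\log (mC_1)}{\log(mC_1/\beta)} .
$$
We prove that $N(\delta)$ has the following bounds, up to constant factors.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $\Lambda<1$ | $\delta^{-1/2}$ | $\delta^{-1/2}$ |
| $\Lambda=1$ | $\delta^{-1/2}$ | $\delta^{-1/2}\log^{1/2}(1/\delta)$ |
| $\Lambda>1$ | $(\delta\log(1/\delta))^{-\kappa}$ | $(\delta\log(1/\delta))^{-\kappa}$ if $m=1$ |

The same bounds hold for $M(\delta)$, with the lower bounds divided by $\log(1/\delta)$. The lower bounds do not depend on how the finite model is obtained, so they cover truncation, aggregation and fitting alike. For $m=1$, which includes the evaluation of a fixed stationary policy, the threshold is $\beta C_1=1$ and the exponent is determined for all $\beta$ and $C_1$. For $m\ge2$ the threshold is determined, but above it our upper and lower exponents differ.

## 2 Decision Model

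A model is a tuple $(S,A,p,r,\beta)$ with $S\subseteq\{0,1,2,\ldots\}$, initial state $0$, and $|A|=m<\infty$. The reference kernel is $p(y|x,a)$, the rewards satisfy $0\le r(x,a,y)\le1$, and $0<\beta<1$. We fix $J=[C_0,C_1]$ with $1<C_0<C_1$, and write $H=1/(1-\beta)$ and $L=H^2$.

### 2.1 Uncertainty Ball

For a probability vector $p$ on $S$ and a bounded function $Z$ on $S$, let
$$
\rho_C(Z)=\min\Big\{\sum_y q(y)Z(y): q \text{ a probability vector},\ q\le Cp\Big\}.
$$
This is the mean of the lowest $1/C$ fraction of $Z$. We use two standard descriptions of it. First, by [6],
$$
\rho_C(Z)=\max_{z\in\mathbb R}\big\{z-C\,\mathbb E^p(z-Z)_+\big\},\tag{2.1}
$$
and the lower $1/C$-quantile of $Z$ is a maximizer.

Second, couple $Y\sim p$ with a uniform variable $U$ on $(0,1)$ so that $Z(Y)$ is a nondecreasing function of $U$. Then the law $q_C$ of $Y$ given $U\le1/C$ is a minimizer. In total variation,
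$$
d_{TV}(q_C,q_{C'})\le 1-C/C'\le C'-C\qquad(1\le C\le C').\tag{2.2}
$$

### 2.2 Value Function

The robust value is the unique bounded solution of
$$
v(x,C)=\max_{a\in A}\rho_C^{x,a}\big(r(x,a,\cdot)+\beta v(\cdot,C)\big),\tag{2.3}
$$
where $\rho_C^{x,a}$ has reference vector $p(\cdot|x,a)$ (see [4, 5]). We call $V(C)=v(0,C)$, $C\in J$, the *profile* of the model. Let $v_d$ be the $d$-th iterate of (2.3) from $v_0=0$, so that $|v-v_d|\le H\beta^d$. By (2.2) and induction, $v_d(x,\cdot)$ and $v(x,\cdot)$ take values in $[0,H]$ and are nonincreasing and $L$-Lipschitz.

Let $N(V,\delta)$ be the least number of intervals in a partition of $J$ for which the linear interpolant of $V$ has error at most $\delta$.

Fix any $b\ge3$. A *$\delta$-approximation* of $V$ is a finite model whose profile is within $\delta$ of $V$ on $J$. It may have any finite action set, rewards in $[-\delta^{-b},\delta^{-b}]$, and any discount factor at most $1-\delta^b$. Its *size* is the number of triples $(x,a,y)$ of positive probability. Let $M(V,\delta)$ be the least size of a $\delta$-approximation. An approximation with $m'$ actions therefore needs at least $\sqrt{M(V,\delta)/m'}$ states.

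The suprema of $N(V,\delta)$ and $M(V,\delta)$ over all models with the given $m$ and $\beta$ are $N(\delta)$ and $M(\delta)$. Throughout, $\delta$ is sufficiently small. The letter $K$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to constants depending only on $\beta,m,J,b$. The Lipschitz bound gives $N(\delta)\lesssim1/\delta$.

Our basic building block is a *lottery*: a state that pays a random reward and moves to an absorbing state of reward zero, with one such absorbing state for each outcome. If the rewards $z_1\le z_2\le z_3$ have cumulative probabilities $1/c\le1/c'\le1$, its value is
$$
z_1+(z_2-z_1)(1-C/c)_++(z_3-z_2)(1-C/c')_+ .\tag{2.4}
$$

**Remark 2.1.** The operator in (2.3) is a $\beta$-contraction in the supremum norm for every $C$ [4]. In particular, the value in Example 3.1 of [1], where costs are at most $2$ and $\beta=1/2$, is at most $4$ and does not diverge. A condition of the form $\beta C<1$ also appears in robust dynamic programming with function approximation [7]. The policy evaluation method of [8] avoids such conditions. These works keep the uncertainty set fixed.

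**Remark 2.2.** The rate $\delta^{-1/2}$ is classical for convex functions [9] and for solution paths of concavely parameterized problems [10]. Interpolation in the confidence level is used for static CVaR in [11], where a concavity property is available. By (2.1), a one-step profile is convex, but nesting destroys convexity. Our upper bounds measure how much is lost. Counting oscillations layer by layer, as in Theorem 3.1, is familiar from neural networks [12]. Lemma 4.1 is the entropy method of [13].

## 3 Finite Dimensional Scheme

For $s<u<t$ in $J$, we denote the change of slope of $f$ by
$$
Df=Df(s,u,t)=\frac{f(t)-f(u)}{t-u}-\frac{f(u)-f(s)}{u-s}.
$$
If $f$ is nonincreasing and $L$-Lipschitz, then $|Df|\le L$.

**Lemma 3.1.** *Let $Z_y:J\to[0,H]$, $y\in S$, be nonincreasing and $L$-Lipschitz, and let $F(C)=\rho_C(Z(C))$. There is a nondecreasing function $\omega$ on $J$, with total increment at most $H+L|J|$, such that for all $s<u<t$,*
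$$
DF\le\omega(t)-\omega(s)+\sum_yq(y)DZ_y\tag{3.5}
$$
*for some probability vector $q\le up$.*

*Proof.* Let $\tau(C,u)$ be the lower $1/C$-quantile of $Z(u)$. It is nonincreasing in both arguments. Put $\omega(C)=LC-\tau(C,C)$.

Fix $u$. Let $f(C)=\rho_C(Z(u))$, and let $q_C$ be the minimizers in (2.2) for $Z(u)$. The entries of $Z(C)-Z(u)$ lie in an interval of length $L|C-u|$. Therefore
$$
F(C)\le q_C\cdot Z(C)\le f(C)+q_u\cdot\big(Z(C)-Z(u)\big)+L(C-u)^2,
$$
with equality at $C=u$. Taking $C=s$ and $C=t$ gives
$$
DF\le Df+q_u\cdot DZ+L(t-s).
$$
By (2.1), $f$ is convex and has the subgradient $-\mathbb E^p(\tau(C,u)-Z(u))_+$ at $C$. Hence
$$
Df\le\tau(s,u)-\tau(t,u)\le\tau(s,s)-\tau(t,t).
$$
This proves (3.5) with $q=q_u$. $\square$

**Lemma 3.2.** *Let $f$ be Lipschitz on an interval of length $\ell$. Suppose that $f'=g+e$ almost everywhere, where $g$ has variation at most $\mu$ and $|e|\le\eta$. Then $f$ can be interpolated within $\delta$ using at most $K(1+\sqrt{\mu\ell/\delta}+\eta\ell/\delta)$ pieces.*

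*Proof.* Divide the interval into $n$ equal parts. Add at most $n$ knots so that $g$ has variation at most $\mu/n$ in the interior of each piece. The interpolation error is at most $(\ell/n)(\mu/n+2\eta)$. This is at most $\delta$ once $n\ge\max\{\sqrt{2\mu\ell/\delta},\,4\eta\ell/\delta\}$. $\square$

**Theorem 3.1.** *For every $m\ge1$, the following hold.*

*(i) If $\Lambda<1$, the derivative of every profile has variation at most $K$, and $N(\delta)\lesssim\delta^{-1/2}$.*

*(ii) If $\Lambda=1$, then $N(\delta)\lesssim\delta^{-1/2}\log^{1/2}(1/\delta)$.*

*(iii) If $\Lambda>1$, then $N(\delta)\lesssim\delta^{-\min\{1,\alpha/2\}}$, where $\alpha=\log(mC_1)/\log(1/\beta)$.*

*Proof.* Fix a partition of $J$. Let $P_+(f)$ and $P_-(f)$ be the sums of the positive and negative parts of $Df$ over consecutive triples of knots. For nonincreasing $L$-Lipschitz $f$, telescoping gives $|P_+(f)-P_-(f)|\le L$.

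Write $v_{d+1}(x,\cdot)=\max_aF_a$ as in (2.3). Each interval of the partition belongs to at most two triples. So Lemma 3.1 and $q\le C_1p$ give
$$
P_+(F_a)\le2(H+L|J|)+\beta C_1\sup_yP_+(v_d(y,\cdot)).
$$
If $a$ is optimal at the middle point of a triple, then $Dv_{d+1}(x,\cdot)\ge DF_a$. Consequently $P_-(v_{d+1}(x,\cdot))\le\sum_aP_-(F_a)$. Combining these inequalities,
$$
\sup_xP_+(v_{d+1}(x,\cdot))\le K+\Lambda\sup_xP_+(v_d(x,\cdot)).
$$
Thus the slope of every interpolant of $v_d(0,\cdot)$ has variation at most $\mu_d=K\sum_{k<d}\Lambda^k$, for $d\ge1$. If $\Lambda<1$, letting $d\to\infty$ and then refining the partition bounds the variation of $V'$.

Now take the least $d$ with $H\beta^d\le\delta/6$, and interpolate $v_d(0,\cdot)$ within $\delta/6$ on a fine grid. Apply Lemma 3.2 to this interpolant with accuracy $\delta/6$. The result has at most $K\sqrt{\mu_d/\delta}$ pieces and lies within $\delta/2$ of $V$. The interpolant of $V$ at the same knots therefore has error at most $\delta$. Together with $N(\delta)\lesssim1/\delta$, this gives all three bounds. $\square$

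With a single action, the part of the model beyond depth $d$ affects slopes by only $O(\beta^d)$. This leads to the sharp rate.

**Theorem 3.2.** *Let $m=1$.*

*(i) If $\beta C_1>1$, then $N(\delta)\lesssim(\delta\log(1/\delta))^{-\kappa}$.*

*(ii) For any $\beta$, suppose that the tail $\epsilon(n)=\sup_x\sum_{y>n}p(y|x)$ satisfies $C_1\epsilon(n)\le1/2$ for some $n$. Then $N(V,\delta)\lesssim\sqrt{(n+1)/\delta}$.*

*Proof.* Lemma 3.1 gives nondecreasing functions $\omega_x$ and, for each triple, a kernel $q\le up$ with
$$
Dv(x,\cdot)\le\omega_x(t)-\omega_x(s)+\beta\sum_yq(y|x)Dv(y,\cdot).\tag{3.6}
$$

(i) Fix $c\in J$ and $d\ge1$, and consider triples in $[C_0,c]$. Iterate (3.6) $d$ times. In the nonnegative terms containing $\omega$, use $q\le cp$. In the last term, use that $q$ is stochastic and $|Dv|\le L$. We obtain
$$
DV\le\Omega(t)-\Omega(s)+L\beta^d,\qquad \Omega=\sum_{k<d}(\beta c)^k\,\mathbb E^p[\omega_{X_k}],
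$$
where $(X_k)$ is the reference chain started at $0$.

Let $s<t$ be points of differentiability of $V$. Letting $u\downarrow s$ and $u\uparrow t$ and adding the two inequalities,
$$
V'(t)-V'(s)\le2\Omega(t)-2\Omega(s)+2L\beta^d .
$$
On such points define $\psi(t)=\inf_{s\le t}(V'(s)-2\Omega(s))$. Then $\psi$ is nonincreasing and $0\le V'-2\Omega-\psi\le2L\beta^d$. The variation of $2\Omega+\psi$ is at most $K\sum_{k<d}(\beta c)^k$. By Lemma 3.2, a subinterval of $[C_0,c]$ of length at most $\ell$ needs at most
$$
K\bigg(1+\Big(\frac\ell\delta\sum_{k<d}(\beta c)^k\Big)^{1/2}+\frac{\ell\beta^d}\delta\bigg)\tag{3.7}
$$
pieces.

Fix $c_*$ with $\max\{C_0,1/\beta\}<c_*<C_1$. On $[C_0,c_*]$, use (3.7) with $(\beta/c_*)^d\asymp\delta$. This gives $K\delta^{-\kappa_*}$ pieces, where $\kappa_*=\log c_*/\log(c_*/\beta)<\kappa$, which is negligible.

For $[c_*,C_1]$, choose $d$ with $(\beta/C_1)^d\asymp\delta\log(1/\delta)$. Then $1/(d\delta)\asymp(C_1/\beta)^d$. Cover $[c_*,C_1]$ by $O(d)$ intervals of length at most $1/d$, with right endpoints $c_j=C_1-j/d\ge c_*$. Fix $\xi>0$ with $\Lambda^\xi\le e^{1/(2C_1)}$, and use depth $d_j=d+\lceil\xi j\rceil$ on the $j$-th interval. Since $\beta c_j\ge\beta c_*>1$,
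$$
\sum_{k<d_j}(\beta c_j)^k\lesssim(\beta c_j)^{d_j}\le\Lambda^{d_j}e^{-j/C_1}\lesssim\Lambda^de^{-j/(2C_1)}.
$$
So (3.7) is at most $K(1+C_1^de^{-j/(4C_1)}+C_1^d\beta^{\xi j})$. The sum over $j$ is at most $KC_1^d\asymp(\delta\log(1/\delta))^{-\kappa}$.

(ii) Decompose a path at its last visit to $\{0,\ldots,n\}$. This shows that the discounted occupation measure of every kernel $q\le C_1p$ is bounded by
$$
\nu(y)=H\sum_{z\le n}\sum_{j\ge0}C_1^j\,\mathbb P_z^p(X_1,\ldots,X_j>n,\ X_j=y).
$$
The total mass of $\nu$ is at most $2H(n+1)$. Iterating (3.6) indefinitely gives $DV\le\sum_y\nu(y)(\omega_y(t)-\omega_y(s))$. Hence $P_+(V)\lesssim n+1$ for every partition. So $V'$ has variation at most $K(n+1)$, and Lemma 3.2 applies. $\square$

Part (ii) applies to every chain with $\epsilon(n)\to0$, which is assumption (A2) of [1], however slowly the tail decays. Next, we turn interpolants into finite models.

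**Theorem 3.3.** *Every profile satisfies $M(V,2\delta)\le4N(V,\delta)+4$. The approximation can be taken to have one action.*

*Proof.* Let $g$ be an interpolant with error at most $\delta$ and knots $c_0<\cdots<c_n$, where $n=N(V,\delta)$. Let $-l_j\in[-L,0]$ be its slope on $[c_{j-1},c_j]$. Then $g=\min_jg_j$ on $J$, where
$$
g_j(C)=g(c_j)+l_j(c_j-C)_++(L-l_j)(c_{j-1}-C)_+ .
$$
Put $\pi=(1-1/C_0)/n$, and take the discount factor $\beta'=1-\delta\pi/H$. By (2.4), each $g_j/\beta'$ is the value of a lottery with rewards at most $K$. These lotteries can share their three absorbing states.

The initial state moves to each lottery with probability $\pi$ and reward $0$. With the remaining probability $1/C_0$, it stays in place and pays $(1-\beta')H$. Let $w$ be its value. Since $g\le H$ and $g\le g_j$, the function $g$ is a subsolution at this state, so $w\ge g$.

The adversary may put mass $\pi$ on a lottery attaining the minimum and the rest on the loop. Thus
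$$
w\le\pi g+(1-\pi)\big((1-\beta')H+\beta'w\big),
$$
which gives $w-g\le(1-\beta')H/\pi=\delta$. The size is $4n+4$. Finally, $1-\beta'\gtrsim\delta^2$, so this discount factor is allowed. $\square$

## 4 Lower Bounds

The *tent* on an interval is the piecewise linear function that equals $1$ at the midpoint and vanishes at the endpoints and outside the interval.

**Lemma 4.1.** *Let $T_1,\ldots,T_n$ be the tents on nonoverlapping intervals $I_1,\ldots,I_n\subset J$. Suppose that profiles $V_\sigma$, $\sigma\in\{0,1\}^n$, satisfy*
$$
V_\sigma=B+\lambda\sigma_iT_i\quad\text{on }I_i,\tag{4.8}
$$
*where the functions $B$ and $\lambda$ do not depend on $\sigma$, and $\lambda>4\delta$. Then $N(\delta)\ge n/2$. Moreover, all but at most $2^{n/2}$ of the profiles satisfy $M(V_\sigma,\delta)>n/(K\log(1/\delta))$.*

*Proof.* Take interpolants with error at most $\delta$ for $\sigma=(1,\ldots,1)$ and $\sigma=(0,\ldots,0)$. On $I_i$ their difference is within $2\delta$ of $\lambda T_i$, so it is not affine there. Hence one of them has a knot inside $I_i$. This gives $N(\delta)\ge n/2$, and in particular $n\lesssim1/\delta$.

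Consider the allowed finite models of size at most $k$. They have at most $k$ states and $k$ actions. After relabelling, there are at most $(k^3+1)^k$ patterns of positive transitions, each with at most $2k+1$ real parameters. Their values are bounded by $R=\delta^{-2b}$.

Suppose that two models with the same pattern differ by at most $\eta$ in each reward, in the discount factor, and in the $\ell^1$ norm of each transition row. By (2.1) and contraction, their profiles differ by at most $\delta^{-b}\eta(1+R+2C_1R)$. Dividing the parameter ranges into small boxes therefore splits the models into at most $\exp(Kk\log(k/\delta))$ classes, in each of which the profiles differ by at most $\delta$.

Distinct $V_\sigma$ are more than $4\delta$ apart, so a class contains $\delta$-approximations of at most one of them. For $k\le n/(K'\log(1/\delta))$ with $K'$ large, there are at most $2^{n/2}$ classes. $\square$

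For a continuous piecewise linear function $\varphi$ on $J$, let $\|\varphi\|$ be the sum of $|\varphi(C_0)|$, $|\varphi'(C_0+)|$ and the variation of $\varphi'$. Profiles are monotone, but they can carry perturbations of either sign.

**Lemma 4.2.** *There are $\gamma>0$ and a function $G$, depending only on $\beta$ and $J$, with the following property. If $\|\varphi\|\le1$, then $G(C)+\gamma C\varphi(C)$ is the profile of a finite one-action model with rewards in $[0,1]$. This profile takes values in $[0,1/2]$.*

*Proof.* Put $\zeta=1/(4C_1)$ and $h_c(C)=(C-c)_+$. By (2.4), for $c\in J$ there are lotteries with rewards in $[0,1]$ and values
$$
\tfrac12-\zeta,\qquad \tfrac12-\zeta(C_1-c)+\zeta(C_1-C)_+,\qquad \tfrac12-\zeta(c-C_0)+\zeta(c-C)_+ .
$$
For these three values $g$, the function $(\frac12-g)_+/\zeta$ equals $1$, $h_c$ and $h_{C_0}-h_c$ on $J$, respectively.

Write $-\varphi=a_0+a_1h_{C_0}+\sum_{j\ge2}a_jh_{c_j}$ with $\sum_j|a_j|\le1$. Then
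$$
1+h_{C_0}-\varphi=(1+a_0)+\Big(1+a_1-\sum_{j\ge2}a_j^-\Big)h_{C_0}+\sum_{j\ge2}a_j^+h_{c_j}+\sum_{j\ge2}a_j^-(h_{C_0}-h_{c_j}).
$$
The coefficients on the right are nonnegative and sum to at most $3$.

Let $\pi=\min\{1-1/C_0,\,1/C_1\}$. The initial state moves, with reward $0$, to the lottery of each term with probability $\pi/3$ times its coefficient. Otherwise it pays $\beta/2$ and moves to an absorbing state of reward zero.

By the choice of $\pi$, the adversary can give full weight to all outcomes below $\beta/2$ and put the remaining mass on the absorbing state. This is optimal, so the profile is
$$
\frac\beta2-\frac{\beta\pi\zeta}3\,C\,(1+h_{C_0}-\varphi).
$$
Take $\gamma=\beta\pi\zeta/3$. $\square$

A one-action model is regarded as an $m$-action model by repeating its action.

We now give the main construction. The radius selects one of $n$ targets, and a state is essentially a list of targets. At each step the controller shortens the list by a factor $m$, and the transition shortens it by a factor close to $C_1$. Small penalties make it optimal for both players to keep the selected target on the list.

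**Example 4.1.** Let $d$ be large, and put $c=C_1-1/d>C_0$. Define
$$
n_0=\lceil C_0/(C_0-1)\rceil,\qquad n_k=m\lfloor cn_{k-1}\rfloor,\qquad n=n_d .
$$
We have $n_k-\frac1{c-1}\ge mc\,(n_{k-1}-\frac1{c-1})$ and $n_0-\frac1{c-1}\ge1$. Hence $(mc)^d\le n\le n_0(mc)^d$, and so $n\asymp(mC_1)^d$.

Divide $[c,C_1]$ into $2n$ equal intervals. Let $I_i$ be the $(2i-1)$-th of them, and let $T_i$ be its tent. Then $\|T_i\|\le16nd$.

*Penalties.* For nonempty $F\subseteq\{1,\ldots,n\}$, let $i_F$ be the largest element of $F$ not exceeding $i$, or $\min F$ if there is none. A *window* of $F$ is a subset whose elements are cyclically consecutive in $F$. For a window $E$, define $\chi_{F,E}$ on $I_i$ to be $0$ if $i_F\in E$ and $1$ otherwise. Extend it linearly between the intervals $I_i$, and as a constant on both sides. Since $i_F$ is monotone in $i$, this function switches between $0$ and $1$ at most twice. Thus $\|\chi_{F,E}\|\le1+8nd\le9nd$.

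Put
$$
h=\frac1{25n_0nd},\qquad\theta=\frac{1-\beta}{2C_1},\qquad\pi_k=\theta\beta^{k-1}.
$$
Let $\mathcal G[\varphi]$ be the initial state of the model given by Lemma 4.2 for $h\varphi$. Its value is $G+\gamma hC\varphi$. All functions $\varphi$ used below satisfy $\|h\varphi\|\le1$.

*States and transitions.* Fix $\sigma\in\{0,1\}^n$. A state of level $k$ is a pair $(F,E)$, where $E$ is a window of $F$ with $n_k$ elements. The initial state has level $d$ and $F=E=\{1,\ldots,n\}$. At level $0$, we identify $(F,E)$ with
$$
\mathcal G\Big[\theta\Big(\chi_{F,E}+\sum_{i\in E}\sigma_iT_i\Big)\Big].
$$
At level $k\ge1$, split $E$ into consecutive blocks $E_1,\ldots,E_m$ of size $\lfloor cn_{k-1}\rfloor$. Action $a$ has the following effect.

- With probability $\pi_k$, it pays $0$ and leads to $\mathcal G[\chi_{F,E}-\chi_{E,E_a}]$.
- With probability $1-\pi_k$, it pays $1$ and leads to $(E_a,E')$ at level $k-1$, where $E'$ is a uniformly random window of $E_a$ with $n_{k-1}$ elements.

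This is a finite model with $m$ actions and rewards in $[0,1]$.

**Lemma 4.3.** *The profiles of Example 4.1 satisfy (4.8) with $\lambda\gtrsim d^{-1}(\beta/(mC_1))^d$.*

*Proof.* Define the following functions of $C$:
$$
e_0=\lambda_0=\theta\gamma hC,\qquad e_k=\beta\pi_k\gamma hC^2,\qquad\lambda_k=\beta(1-C\pi_k)\lambda_{k-1}\quad(k\ge1).
$$
Since $C\ge1$ and $\sum_kC\pi_k\le1/2$,
$$
e_k\ge\beta^k\lambda_0\ge\lambda_k\ge\tfrac12\beta^k\lambda_0.\tag{4.9}
$$
Fix $i$ and $C\in I_i$. We claim that the state $(F,E)$ of level $k$ has value
$$
B_k+e_k\chi_{F,E}+\lambda_ku_k(E),\tag{4.10}
$$
where $B_k$ depends only on $k$ and $C$, $0\le u_k(E)\le1$, and $u_k(E)=\sigma_iT_i(C)$ whenever $i\in E$. For $k=0$, this holds with $B_0=G$.

Let $k\ge1$ and fix an action $a$. The outcome of probability $\pi_k$ is worth at most $1/2$, while every other outcome is worth at least $1$. So the adversary gives it mass $C\pi_k$. The remaining mass is distributed over the windows with the conditional radius
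$$
C'=\frac{C(1-\pi_k)}{1-C\pi_k}\ge C\ge c .
$$
Set $B_k=\beta C\pi_kG+(1-C\pi_k)(1+\beta B_{k-1})$. By the induction hypothesis, action $a$ has value
$$
B_k+e_k\chi_{F,E}+\lambda_k\Big(\bar u_a-\frac{e_k}{\lambda_k}\chi_{E,E_a}\Big),\qquad
\bar u_a=\rho_{C'}\Big(u_{k-1}(E')+\frac{e_{k-1}}{\lambda_{k-1}}\chi_{E_a,E'}\Big),
$$
where $\rho_{C'}$ refers to the uniform law of $E'$.

The windows containing $i_{E_a}$ have total probability $n_{k-1}/\lfloor cn_{k-1}\rfloor\ge1/C'$. On these windows, the argument of $\rho_{C'}$ lies in $[0,1]$. On the others it is at least $1$, by (4.9). Hence $0\le\bar u_a\le1$. If $i\in E_a$, then $i_{E_a}=i$, and the argument equals $\sigma_iT_i(C)$ on all windows containing $i$. In that case $\bar u_a=\sigma_iT_i(C)$.

Exactly one action has $\chi_{E,E_a}=0$, namely the one with $i_E\in E_a$. For every other action, $\bar u_a-(e_k/\lambda_k)\chi_{E,E_a}\le0$ by (4.9). So the unpenalized action is optimal, and (4.10) holds with $u_k(E)=\bar u_a$ for this action.

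At the initial state, $\chi_{F,E}=0$ and $i\in E$. This gives (4.8) with $\lambda=\lambda_d\ge\frac12\theta\gamma h\beta^d$. Since $h\asymp d^{-1}(mC_1)^{-d}$, the lemma follows. $\square$

**Theorem 4.1.** *For all $\beta$ and $m$,*
$$
N(\delta)\gtrsim\delta^{-1/2},\qquad M(\delta)\gtrsim\frac{\delta^{-1/2}}{\log(1/\delta)}.
$$
*If $\Lambda>1$, then $\kappa>1/2$ and*
$$
N(\delta)\gtrsim\big(\delta\log(1/\delta)\big)^{-\kappa},\qquad M(\delta)\gtrsim\frac{(\delta\log(1/\delta))^{-\kappa}}{\log(1/\delta)}.
$$
*These bounds hold even if the worst case is taken over finite models only.*

*Proof.* Let $T_i$ be the tents on $n$ equal subintervals of $J$. Then $\|\sum_i\sigma_iT_i\|\le8n^2/|J|$, so Lemma 4.2 gives (4.8) with $\lambda\gtrsim n^{-2}$. Apply Lemma 4.1 with $n$ a small multiple of $\delta^{-1/2}$.

Now let $\Lambda>1$, which is equivalent to $\kappa>1/2$. Take the largest $d$ for which the lower bound on $\lambda$ in Lemma 4.3 exceeds $4\delta$. Then $d\asymp\log(1/\delta)$ and $(\beta/(mC_1))^d\asymp\delta\log(1/\delta)$. Hence
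$$
n\asymp(mC_1)^d\asymp(\delta\log(1/\delta))^{-\kappa},
$$
and Lemma 4.1 applies again. $\square$

The models in Theorem 4.1 depend on $\delta$. Our last result shows that a single countable model is hard at every small accuracy.

**Theorem 4.2.** *If $\Lambda>1$, there is a countable model whose profile satisfies*
$$
M(V,\delta)\gtrsim\delta^{-\kappa}\log^{-4}(1/\delta)
$$
*for all sufficiently small $\delta$. The derivative of this profile has infinite variation on $J$.*

*Proof.* For each large $d$, take the model of Example 4.1 with an independent, uniformly random $\sigma$. Let $V^{(d)}$ be its profile and $n^{(d)}$ its number of targets. A new initial state enters the $d$-th model with reward $0$ and probability $w_d=1/(2C_1d^2)$. Otherwise it pays $1$ and enters an absorbing state of reward $1$. Since $C_1\sum_dw_d\le1$, its profile is
$$
V=H-C\sum_dw_d\big(H-\beta V^{(d)}\big).
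$$

Condition on all components except the $d$-th. Then $V$ has the form (4.8) with $\lambda>4\delta_d$, where $\delta_d=K^{-1}d^{-3}(\beta/(mC_1))^d$. Apply Lemma 4.1 with $2b$ in place of $b$. With probability at least $1-2^{-n^{(d)}/2}$, every $\delta_d$-approximation in this larger class has size greater than $n^{(d)}/(Kd)$. By the Borel–Cantelli lemma, some realization has this property for all large $d$.

If $\delta_{d+1}\le\delta\le\delta_d$ and $d$ is large, then $\delta\ge\delta_d^2$. So every $\delta$-approximation is a $\delta_d$-approximation in the larger class. Therefore
$$
M(V,\delta)\gtrsim\frac{(mC_1)^d}d\asymp\delta^{-\kappa}d^{-3\kappa-1}.
$$
Since $d\asymp\log(1/\delta)$ and $\kappa<1$, this gives the stated bound.

If $V'$ had finite variation, Lemma 3.2 and Theorem 3.3 would give $M(V,\delta)=O(\delta^{-1/2})$. This contradicts $\kappa>1/2$. $\square$

**Remark 4.1.** For one-action models, these results separate the roles of the two assumptions of [1]. Either uniform tightness or $\beta C_1<1$ gives an individual model the rate $O(\delta^{-1/2})$, by Theorems 3.2(ii) and 3.1(i). If $\beta C_1>1$ and tightness is dropped, the best exponent valid for all models is exactly $\kappa$, by Theorems 3.2(i), 3.3 and 4.2. We have not determined the exact exponent when $m\ge2$ and $\Lambda>1$. Nor do we know whether the upper bounds on $M(\delta)$ hold when the approximation must keep the original discount factor.
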